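# Limits to the Risk Advantage of Implicit Score-Driven Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Gaussian predictive law and a common gain, implicit score-driven updating (ISD) has lower average risk than explicit updating (ESD) in a fixed, regular canonical exponential family once the predictive covariance is small enough. We show that this ranking can reverse at finite covariance, even in the multinomial logit model. Take $N$ symmetric alternatives, isotropic predictive variance $x\log N$, and Euclidean loss. For large $N$, ESD has the lower risk if $2/3<x<3+2\sqrt2$, and the higher risk on either side of this interval. For $2/3<x<2$, the excess risks of ISD and of its mean-corrected version exceed that of ESD by a power of $N$. In the positive direction, we prove that ISD wins in every canonical family and dimension when the standardized sufficient statistic is bounded by a small universal constant and the loss is weighted by the predictive precision. Neither condition can be dropped. Over all quadratic losses, the largest ratio of ISD risk to ESD risk is of the order of the dimension.

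*Keywords:* score-driven models; implicit updating; Bayes risk; multinomial logit; random energy model; Laplace approximation.

*2020 Mathematics Subject Classification:* Primary 62C10; Secondary 62M20, 62F15.

## 1. Introduction

A score-driven model revises a time-varying parameter by a multiple of the likelihood score; see Creal, Koopman and Lucas (2013) and Harvey (2013). The explicit update (ESD) uses the score at the old parameter value. The implicit update (ISD) of Lange, van Os and van Dijk (2026) uses the score at the new one. For concave log likelihoods, the implicit step is the shorter of the two, and it is stable at every gain.

Hansen and Tong (2026), henceforth HT, compare the two updates as approximations to a posterior mean, using the covariance of a Gaussian predictive law as the common gain. Either update can be closer after a particular observation. On average, however, ISD is closer in a canonical exponential family when the covariance is sufficiently small (HT, Corollary 2 and Theorem C.2). HT also introduce a mean-corrected update, ISD\*, which is the most accurate of the three in their experiments.

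The meaning of "sufficiently small" in that theorem depends on the family, and none of the examples in HT reverses the average ranking. One might therefore hope to remove the restriction. In this paper, we show that it cannot be removed, give a version of it that does not depend on the family, and bound the loss when it fails. Like HT, we use a Gaussian predictive law and a common gain. All our results concern a single update.

We make three contributions. First, we find the ranking of the three updates in the symmetric multinomial logit model with many alternatives and Euclidean loss (Theorem 1). With predictive variance $x\log N$, ISD loses to ESD between $x=2/3$ and $x=3+2\sqrt2$. Between $2/3$ and $2$, ISD\* loses as well, and both ratios of excess risks grow as a power of $N$.

Second, we make the theorem of HT uniform for bounded sufficient statistics and precision-weighted loss (Theorem 2). Their leading coefficient is a lower bound for the advantage of ISD, up to a relative error that depends only on the radius of the standardized statistic. The ranking can reverse at a radius below $5.3$. With other losses it can reverse at arbitrarily small radius, already in two dimensions (Proposition 2).

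Third, we determine the order of the worst-case ratio of total risks (Theorem 3). In dimension $d$ it is of order $d/r$, where $r$ is the effective rank of the loss relative to the predictive covariance.

The closest work is HT. The guarantees of Lange et al. (2026) concern stability and contraction toward a pseudo-true parameter, and Toulis and Airoldi (2017) compare explicit and implicit steps for a static parameter. Neither ranks the two steps by Bayes risk. ISD\* uses the Laplace correction from mode to mean; see Tierney and Kadane (1986), and Katsevich (2023) for its accuracy in high dimensions.

Multinomial probabilities with independent Gaussian parameters are the Gibbs weights of the random energy model of Derrida (1981). The transitions of that model that we use are known; see Derrida and Toulouse (1985), Ben Arous, Bogachev and Molchanov (2005), and Fyodorov (2009). We include short proofs of the facts we need. Our contribution there is to show that the posterior mode changes regime at a different point from the posterior mean, and that this reverses the ranking.

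Section 2 defines the updates and their risks. Section 3 treats the multinomial logit model, Section 4 gives the uniform guarantee, and Section 5 gives the worst case. Section 6 concludes. The appendix contains the proofs.

## 2. Three Updates and Their Risks

Let $Y$ have density $h(Y)\exp\{\theta't(Y)-b(\theta)\}$ with natural parameter space $\mathbb R^d$, and let $\theta\sim\mathcal N(a,P)$ with $P\succ0$. Expectations are under the joint law of $(\theta,Y)$. We assume $\mathbb E\|t(Y)\|^2<\infty$, since ESD has infinite risk otherwise.

With the score $s(\theta)=t(Y)-\nabla b(\theta)$, the three corrections to $a$ are
$$
\Delta^E=Ps(a),\qquad \Delta^I=Ps(a+\Delta^I),\qquad \Delta^{I*}=\Delta^I+\tfrac12W(T:W).
$$
Here $W=(P^{-1}+\nabla^2b)^{-1}$ and $T=-\nabla^3b$ are evaluated at the posterior mode $a+\Delta^I$, and $(T:W)_i=\sum_{j,k}T_{ijk}W_{jk}$. The Bayes correction is $\Delta^B=\mathbb E(\theta|Y)-a$.

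For $Q\succ0$, write $\|v\|_Q^2=v'Qv$. The risk and the excess risk of update $j$ are
$$
\mathcal B^j=\mathbb E\|\theta-a-\Delta^j\|_Q^2,\qquad
\mathcal X^j=\mathcal B^j-\mathcal B^B=\mathbb E\|\Delta^j-\Delta^B\|_Q^2 .
$$
For $Q=I$, the square root of $\mathcal X^j$ is the approximation RMSE reported by HT.

All four corrections are affine equivariant. We may therefore replace $\theta$ by $P^{-1/2}(\theta-a)$, the statistic by $y=P^{1/2}\{t(Y)-\nabla b(a)\}$, and $Q$ by $P^{1/2}QP^{1/2}$. In this *standardized model*,
$$
\theta\sim\mathcal N(0,I),\qquad b(\theta)=\log\int e^{\theta'y}\nu(dy),
$$
where $\nu$ is a probability measure with mean zero. Write $z=\Delta^I$, $\mu=\nabla b(\theta)$, and $\hat\mu=\nabla b(z)$. Then $\Delta^E=y$ and $z=y-\hat\mu$.

**Lemma 1.** *In the standardized model, $\Delta^E-\Delta^B=\mathbb E(\mu|y)$ and $\Delta^I-\Delta^B=\mathbb E(\mu|y)-\hat\mu$. Moreover,*
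$$
\mathcal B^E-\mathcal B^I=\mathbb E\{\hat\mu'Q(2\mu-\hat\mu)\},\tag{1}
$$
$$
\mathcal B^E=\tfrac34\operatorname{tr}Q+\mathbb E\|\mu-\theta/2\|_Q^2,\qquad \mathbb E\|\theta-z\|^2\le d.\tag{2}
$$

The first identity is the form of Tweedie's formula used by HT. The last inequality is standard for strongly log-concave laws; see Durmus and Moulines (2019). By (1), ISD wins exactly when the plug-in value $\hat\mu$ estimates $\mu$ better than the constant $\nabla b(0)=0$ does.

## 3. Risk Reversal in the Multinomial Logit Model

### 3.1 Reduction to one probability

Let $Y\in\{1,\dots,N\}$ and
$$
\Pr(Y=i\,|\,\theta)=p_i(\theta)=\frac{e^{\theta_i}}{\sum_ke^{\theta_k}},\qquad \theta\sim\mathcal N(0,PI_N),\qquad Q=I_N,
$$
where $P$ is now a scalar. No update moves along the vector of ones, $\mathbf 1$. Removing that direction leaves a minimal finite-support family with the same excess risks. Thus Theorem C.2 of HT applies for each fixed $N$ as $P\to0$.

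By symmetry, we may take $Y=1$, and every correction is then a multiple of $e_1-\mathbf 1/N$. Write its first coordinate as $P(1-q_j)$. Then
$$
\mathcal X^j=\frac{N}{N-1}P^2(q_j-q_B)^2,\tag{3}
$$
where
$$
q_E=1/N,\qquad q_I=p_1(\Delta^I),\qquad q_B=\mathbb E(p_1|Y=1)=N\,\mathbb Ep_1^2 .
$$
The squared error in (3) is the same after every outcome, so the conditional and average rankings coincide.

**Proposition 1.** *Fix $x>0$, put $P=x\log N$, and let $N\to\infty$.*

*(i) If $x<1$, then $q_I\sim q_{I*}\sim N^{x-1}$. If $x\ge1$, then $q_I\to1-1/x$, $q_I\log N\to\infty$, and $q_{I*}\to1/2-1/x$.*

*(ii) If $x<2/3$, then $q_B\sim N^{x-1}$. If $2/3<x<2$, then $q_B=N^{-(2-x)^2/(8x)+o(1)}$. If $x\ge2$, then $q_B\to1-\sqrt{2/x}$.*

The mode compares the chosen alternative with rivals that sit near their predictive mean and have total weight about $N$. It therefore stops raising $\theta_1$ near $\log N$. Under the posterior, the rivals are dispersed, and for $x<2$ their total weight is about $Ne^{P/2}$. The posterior mean follows the explicit step until $P$ reaches $2\log N$.

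The threshold $2/3$ arises before either step is visibly shortened. Beyond it, $\mathbb Ep_1^2$ is governed by rare draws for which the bound $p_1\le1$ matters, and the plug-in value $q_I$ overstates $q_B$.

### 3.2 The ranking

**Theorem 1 (Reversal of the average ranking).** *In the model of Section 3.1, fix $x>0$, put $P=x\log N$, and let $N\to\infty$.*

*(i) If $x<2/3$, then $\mathcal X^I/\mathcal X^E\to0$ and $\mathcal X^{I*}/\mathcal X^E\to0$.*

*(ii) If $2/3<x<2$, both ratios equal $N^{\kappa(x)+o(1)}$, where*
$$
\kappa(x)=\frac{\min\{3x-2,\;2-x\}^2}{4x}>0 .
$$

*(iii) If $x\ge2$ and $v=\sqrt{2/x}$, then*
$$
\frac{\sqrt{\mathcal X^E}}{P}\to1-v,\qquad
\frac{\sqrt{\mathcal X^I}}{P}\to v-\frac{v^2}{2},\qquad
\frac{\sqrt{\mathcal X^{I*}}}{P}\to\frac{(1-v)^2}{2}.
$$

*Consequently, for all large $N$, $\mathcal B^E<\mathcal B^I$ if $2/3<x<3+2\sqrt2$, and $\mathcal B^I<\mathcal B^E$ if $x<2/3$ or $x>3+2\sqrt2$.*

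**Table 1.** Ranking by risk for large $N$

| $x=P/\log N$ | Best | Second | Worst |
|---|---|---|---|
| $(0,\ 2/3)$ | ISD or ISD\* | ISD or ISD\* | ESD |
| $(2/3,\ 2)$ | ESD | ISD or ISD\* | ISD or ISD\* |
| $(2,\ 3+2\sqrt2)$ | ISD\* | ESD | ISD |
| $(3+2\sqrt2,\ 12+8\sqrt2)$ | ISD\* | ISD | ESD |
| $(12+8\sqrt2,\ \infty)$ | ISD | ISD\* | ESD |

Each update is best on some range of variances. For $1<x<2$, the error of ESD tends to zero. In contrast, ISD falls short of the posterior mean of $\theta_1$ by about $(x-1)\log N$, and ISD\* overshoots it by about $(1-x/2)\log N$. Both errors are of larger order than the predictive standard deviation.

*Remark 1.* The convergence is slow. Appendix B.4 verifies $\mathcal B^E<\mathcal B^I$ for $N=10^{12}$ and $P=\log N$. We have not determined the smallest $N$ at which a reversal occurs.

## 4. A Guarantee That Does Not Depend on the Family

Theorem 1 shows that some restriction on the predictive covariance is needed. We express it through the radius of the standardized statistic,
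$$
R=\operatorname{ess\,sup}\|t(Y)-\nabla b(a)\|_P .
$$

**Theorem 2 (Uniform comparison).** *There is a universal constant $C$ such that, in every dimension and every canonical family with $R\le1$, the loss $Q=P^{-1}$ gives*
$$
\mathcal B^E-\mathcal B^I\ \ge\ (1-CR)\operatorname{tr}\big[\{P\nabla^2b(a)\}^3\big].
$$
*In particular, ISD has strictly lower risk whenever $0<R<\min(1,1/C)$.*

The trace is the leading term in Theorem C.2 of HT. The relative error in the bound involves neither the dimension nor the conditioning of the Fisher information. With $P=\varepsilon I$ and Euclidean loss, there is thus a universal $c>0$ such that ISD wins for $\varepsilon<c/d$ whenever $t(Y)\in[0,1]^d$ is nonconstant. In the multinomial logit model, it wins for $\varepsilon<c$, for all $N$ and all predictive means.

The instance in Remark 1 has $R<\sqrt{\log N}<5.3$. The largest radius below which the ranking always holds is therefore a universal constant in $(0,5.3)$. The choice of loss is also essential.

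**Proposition 2.** *For all $R_0,M>0$, there is a minimal canonical family with $d=2$, four outcomes, $P=I$, and $R\le R_0$, together with a diagonal $Q\succ0$, such that $\mathcal X^I>M\mathcal X^E$.*

After a linear change of parameter, this example has Euclidean loss and an anisotropic predictive covariance.

## 5. The Largest Loss from Implicit Updating

The large ratios above concern excess risk. Total risk also includes the posterior variance, which is common to all updates. To state the worst case for total risk, let
$$
r=\operatorname{tr}(QP)/\lambda_{\max}(QP)\in[1,d].
$$

**Theorem 3 (Worst-case risk ratio).**

*(i) In every canonical family,*
$$
\mathcal B^I\le\frac{4d}{3r}\,\mathcal B^E.
$$

*(ii) There is a sequence of minimal canonical families, with $a=0$, $P=I$, and $d\to\infty$, such that for $Q=\operatorname{diag}(1,\eta,\dots,\eta)$ and $j\in\{I,I*\}$,*
$$
\mathcal B^j\ \ge\ \{1-o(1)\}\frac{d}{64r}\,\mathcal B^E
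$$
*uniformly in $0<\eta\le1$. For $\eta=1$, $\liminf\mathcal B^j/\mathcal B^E\ge235/234$. Each family satisfies Assumption C.1 of HT.*

With the precision-weighted loss, $r=d$. ISD can then lose a fixed fraction of the total risk, although its risk never exceeds that of ESD by more than one third.

With a loss concentrated on one parameter, ISD can lose a factor of order $d$. In the example, ESD estimates the first coordinate with mean squared error $1+o(1)$, as does making no update. ISD and ISD\* have mean squared error at least $\{1-o(1)\}d/64$.

The construction mixes three components. One dominates at the predictive mean, one at typical parameter values, and one at the posterior mode. The log likelihood is almost quadratic near the mode, so the mean correction has almost no effect.

## 6. Conclusion

The average-risk advantage of implicit updating holds uniformly over canonical families when the standardized statistic is small and the loss is precision weighted. It does not extend to all covariances, and the uniform guarantee does not extend to all losses. In the multinomial logit model, there is an explicit range of variances on which the explicit update is more accurate than both implicit updates by a power of the number of alternatives.

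Two questions remain open. We do not know whether ISD has the lower average risk at every variance in every scalar canonical family. Under precision-weighted loss, we have only located the worst-case risk ratio in $[235/234,\,4/3]$. Our results make no claim about separately estimated gains.

# Appendix

## A. Proof of Lemma 1

The posterior density is proportional to $e^{-V}$, where $V(\theta)=\|\theta\|^2/2+b(\theta)-\theta'y$ is smooth and strongly convex. Integration by parts gives
$$
\mathbb E(\nabla V|y)=0,\qquad \mathbb E\{(\theta-z)'\nabla V|y\}=d.
$$
The first identity reads $\Delta^B=y-\mathbb E(\mu|y)$. This gives the two error formulas, and subtracting their mean squares gives (1).

In the second identity, $\nabla V=(\theta-z)+(\mu-\hat\mu)$, and $(\theta-z)'(\mu-\hat\mu)\ge0$ by convexity. Hence $\mathbb E\|\theta-z\|^2\le d$.

Finally, $y$ has conditional mean $\mu$ and conditional covariance $\nabla^2b(\theta)$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}(Q\nabla^2b)=\mathbb E\,\theta'Q\mu$. Thus
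$$
\mathcal B^E=\mathbb E\|\theta-\mu\|_Q^2+\mathbb E\,\theta'Q\mu,
$$
and completing the square gives (2). ∎

## B. Proofs for the multinomial logit model

Write $L=\log N$.

### B.1 Proof of Proposition 1(i)

At the mode, $\theta_1-\theta_k=P(1-q)N/(N-1)$ for $k\ge2$, where $q=q_I$. Hence $q$ is the unique root of
$$
\log\frac q{1-q}=\frac{NP(1-q)}{N-1}-\log(N-1)=L\{x(1-q)-1\}+o(1),\tag{B.1}
$$
with a remainder that is uniform in $q$.

If $x<1$, then (B.1) gives $q=O(N^{x-1})$. Thus $Lq\to0$ and $q\sim N^{x-1}$.

If $x\ge1$, then $q\to1-1/x$. Indeed, if $q$ stayed a fixed distance above this value, the right side would tend to $-\infty$ while the left side remained bounded below. The opposite case is symmetric. For $x=1$, (B.1) also gives $Lq=\log\{(1-q)/q\}+o(1)\to\infty$.

For ISD\*, let $G(\theta)=\log\det\{P^{-1}I+\nabla^2b(\theta)\}$. The mean correction equals $-\tfrac12W\nabla G$ at the mode.

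Put $w=e_1-\mathbf 1/N$. On the line $\theta=sw$, the probabilities are $q$ and $\pi=(1-q)/(N-1)$, with $dq/ds=q(1-q)$ and $d\pi/ds=-q\pi$. The matrix $\nabla^2b=\operatorname{diag}(p)-pp'$ has eigenvalue $0$ on $\mathbf 1$, eigenvalue $\lambda=Nq(1-q)/(N-1)$ on $w$, and eigenvalue $\pi$ on the remaining $N-2$ dimensions. With $A=P\lambda$,
$$
\frac{dG}{ds}=\frac{A(1-2q)}{1+A}-\frac{A(N-2)}{N(1+P\pi)} .
$$
By symmetry, $\nabla G$ is a multiple of $w$. Since $w_1=\|w\|^2$, its first coordinate is $dG/ds$. Also, $Ww=Pw/(1+A)$. Therefore
$$
q_{I*}=q+\frac{dG/ds}{2(1+A)}
=q-\frac{A}{2(1+A)}\left\{\frac{A+2q}{1+A}+O(P/N)\right\}.
$$
If $x<1$, then $A=O(Lq)$, so $q_{I*}\sim q$. If $x\ge1$, then $A\to\infty$, so $q_{I*}-q\to-1/2$. ∎

### B.2 Proof of Proposition 1(ii)

Let $S=\sum_{k\ge2}e^{\theta_k}$, which is independent of $\theta_1$. We use the inequality
$$
\Pr\Big\{\sum X_k\le\sum\mathbb EX_k-u\Big\}\le\exp\Big\{-\frac{u^2}{2\sum\mathbb EX_k^2}\Big\},\tag{B.2}
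$$
valid for $u>0$ and independent nonnegative variables (Maurer, 2003).

*Upper bound for $x<2$.* Choose $\eta>0$ with $x/2+\eta<1$, and put
$$
X_k=e^{\theta_k-P/2}\,1\{\theta_k\le P+\eta L\}.
$$
Then $\mathbb EX_k=\Phi(\eta L/\sqrt P)\to1$ and $\mathbb EX_k^2\le N^{x/2+\eta}$. Take $u=N/L$ in (B.2). This gives $S\ge\{1-o(1)\}Ne^{P/2}$ outside an event whose probability vanishes faster than any power of $N$.

For $1\le s\le2$, we have $p_1^2\le\min\{1,(e^{\theta_1}/S)^s\}$. Hence
$$
q_B\le\{1+o(1)\}\,N e^{s^2P/2}(Ne^{P/2})^{-s}=\{1+o(1)\}\,N^{(s-1)(xs/2-1)} .
$$
Take $s=2$ if $x<2/3$, and $s=1/2+1/x$ if $2/3<x<2$. This gives the stated upper bounds.

*Lower bound for $x<2$.* The quantity $p_1^2$ is convex and decreasing in $S$, and $\mathbb ES\le Ne^{P/2}$. Jensen's inequality and the Gaussian shift $\theta_1\mapsto\theta_1+2P$ give
$$
q_B\ \ge\ N\,\mathbb E\big(1+Ne^{P/2-\theta_1}\big)^{-2}
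=N^{x-1}\,\mathbb E\big(1+N^{3x/2-1}e^{\theta_1}\big)^{-2}.
$$
If $x<2/3$, the last expectation tends to one, because $\theta_1=O_p(\sqrt L)$. For $2/3<x<2$, the middle expression is at least
$$
\frac N4\Pr(\theta_1\ge L+P/2)=N^{-(2-x)^2/(8x)+o(1)} .
$$

*The case $x\ge2$.* Let $\Psi(\beta)=\mathbb E\log\sum_ke^{\beta\xi_k}$, with independent standard normal $\xi_k$. By symmetry,
$$
P(1-q_B)=\mathbb E(\theta_1|Y=1)=\mathbb E\sum_k\theta_kp_k=\sqrt P\,\Psi'(\sqrt P).
$$
The derivative $\Psi'$ is increasing and is at most $\mathbb E\max_k\xi_k\le\sqrt{2L}$.

For $2/3<x'<2$, we have shown that $q_B\to0$ at variance $x'L$. Hence $\Psi'(\sqrt{x'L})\sim\sqrt{x'L}$. Letting $x'\uparrow2$ gives $\Psi'(\sqrt{xL})\sim\sqrt{2L}$ for every $x\ge2$. Thus $1-q_B\to\sqrt{2/x}$. ∎

### B.3 Proof of Theorem 1

By (3),
$$
\frac{\mathcal X^j}{\mathcal X^E}=\left(\frac{q_j-q_B}{q_B-1/N}\right)^2,
$$
and $Nq_B\to\infty$ in all cases of Proposition 1. Part (i) follows from $q_I\sim q_{I*}\sim q_B$.

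For $2/3<x<1$, part (ii) follows from
$$
\frac{(2-x)^2}{8x}-(1-x)=\frac{(3x-2)^2}{8x}.
$$
For $1\le x<2$, it follows because $q_I$ and $|q_{I*}|$ are $N^{o(1)}$.

For (iii), the limits of $q_E,q_I,q_{I*},q_B$ are $0$, $1-v^2/2$, $(1-v^2)/2$, and $1-v$. On $0<v\le1$, the limiting errors of ESD and ISD cross only at $v=2-\sqrt2$, which is $x=3+2\sqrt2$. Those of ISD and ISD\* cross only at $v=1-1/\sqrt2$, which is $x=12+8\sqrt2$. Finally, $(1-v)^2/2<1-v$ for $v<1$. This proves the theorem and Table 1. ∎

### B.4 The instance in Remark 1

Let $N=10^{12}$ and $P=L$. Define $X_k$ as in B.2 with $\eta=0$, so that $\mathbb EX_k=1/2$ and $\mathbb EX_k^2\le\sqrt N/2$. With $u=N/100$, (B.2) gives $S\ge0.48Ne^{P/2}$ outside an event of probability at most $e^{-100}$.

Since $t^2/(1+t)^2\le t^{3/2}/3$ for $t>0$,
$$
q_B\le\tfrac13(0.48)^{-3/2}N^{-1/8}+Ne^{-100}<0.032 .
$$
At $q=0.08$, the left side of the exact equation in (B.1) is below $-2.4$, and the right side is above $-2.3$. Hence $q_I>0.08$. Since $q_B=\mathbb E\sum_kp_k^2\ge1/N$, we obtain $q_I-q_B>q_B-q_E\ge0$. ∎

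## C. Proofs for the uniform guarantee

### C.1 Proof of Theorem 2

Work in the standardized model, where $Q=I$ and $\|y\|\le R\le1$. The letter $C$ denotes universal constants. Put $J=\int yy'\,d\nu$ and $\tau=(\operatorname{tr}J^3)^{1/3}$. By (1), we must show that
$$
2\,\mathbb E\hat\mu'\mu-\mathbb E\|\hat\mu\|^2\ge(1-CR)\tau^3 .
$$

*Preliminaries.* The map $y\mapsto z$ is nonexpansive and fixes zero, so $\|z\|\le R$. Also, $\|\hat\mu\|\le R$, and convexity gives
$$
0\le b(z)\le z'\hat\mu\le R\|\hat\mu\|\le R^2.\tag{C.1}
$$
By Jensen's inequality, $\mathbb Eb(\theta)\le\log\int e^{\|y\|^2/2}d\nu\le R^2/2$. The predictive density of $y$ relative to $\nu$ is $f(y)=\mathbb E_\theta e^{\theta'y-b(\theta)}$, and it therefore satisfies
$$
e^{-R^2/2}\le f(y)\le e^{R^2/2}.\tag{C.2}
$$

Let $\|\cdot\|_p$ denote the Schatten $p$-norm of an operator. These norms obey Hölder's inequality. We also use the standard Schur multiplier bound; see Bennett (1977).

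> **(S)** Let $\alpha,\beta$ be bounded measurable maps into a separable Hilbert space. Multiplying the kernel of an integral operator by $\langle\alpha(y),\beta(u)\rangle$ multiplies its Schatten 3-norm by at most $\sup\|\alpha\|\sup\|\beta\|$.

For $p=2$, the corresponding bound is pointwise. For $p=\infty$, it follows by writing the new operator as $V_\alpha^*(K\otimes I)V_\beta$, where $K$ is the old operator and $V_\beta\varphi=\varphi\beta$. Interpolation gives $p=3$.

For a bounded $\mathbb R^d$-valued function $\xi$, define $A_\xi:\mathbb R^d\to L^2$ by $A_\xi v=v'\xi$. Then $A_\xi A_\zeta^*$ has kernel $\xi(y)'\zeta(u)$, and $\|A_\xi\|_2=\|\xi\|_{L^2}$. On $L^2(\nu)$, we have $A_y^*A_y=J$, so $\|A_y\|_6=\tau^{1/2}$.

*Step 1: $\hat\mu$ is close to $Jy$.* Let $K$ be the operator on $L^2(\nu)$ with kernel
$$
k(y,u)=e^{-b(z)}(e^{z'u}-1),\qquad z=z(y).
$$
Since $\nu$ has mean zero, $\hat\mu(y)=\int k(y,u)\,u\,\nu(du)$. Equivalently, $A_{\hat\mu}=KA_y$. The bound $|k|\le CR^2$ gives
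$$
\|A_z-A_y\|_6=\|A_{\hat\mu}\|_6\le CR^2\tau^{1/2}.\tag{C.3}
$$
Expand the exponential in $k$. By (S), the kernel $(z'u)^n$ has 3-norm at most $R^{2n-2}\|A_zA_y^*\|_3\le CR^{2n-2}\tau$. Together with (C.1) and (C.3), this yields $\|K-A_yA_y^*\|_3\le CR^2\tau$. Hence
$$
\|\hat\mu-Jy\|_{L^2(\nu)}=\|(K-A_yA_y^*)A_y\|_2\le CR^2\tau^{3/2}.
$$
Because $\|Jy\|_{L^2(\nu)}^2=\tau^3$, this bound and (C.2) give
$$
\mathbb E\|\hat\mu\|^2\le(1+CR^2)\tau^3,\qquad
\int\hat\mu'Jy\,d\nu\ge(1-CR^2)\tau^3.\tag{C.4}
$$

*Step 2: the covariance.* Let $\theta_s$ be a standard normal vector with correlation $s$ to $\theta$ in each coordinate. For smooth $F,G$ with bounded gradients,
$$
\operatorname{cov}\{F(\theta),G(\theta)\}=\int_0^1\mathbb E\,\nabla F(\theta)'\nabla G(\theta_s)\,ds;
$$
see Houdré and Pérez-Abreu (1995).

For a pair $\omega=(y_1,y_2)$, write
$$
D\xi(\omega)=\xi(y_1)-\xi(y_2),\qquad \alpha_\theta(\omega)=e^{\theta'(y_1+y_2)-2b(\theta)}.
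$$
Differentiating an exponential-family expectation gives a covariance, so
$$
\nabla_\theta\mathbb E(\xi_i|\theta)=\tfrac12\int D\xi_i\,Dy\;\alpha_\theta\,d\nu^{\otimes2}.
$$
Apply these formulas to $F=\mathbb E(\hat\mu_i|\theta)$ and $G=\mu_i$, and sum over $i$. With $\bar\mu=\mathbb E\mu$,
$$
\mathbb E\hat\mu'(\mu-\bar\mu)=\frac14\int_0^1\!\!\iint\{D\hat\mu(\omega)'Dy(\tilde\omega)\}\{Dy(\omega)'Dy(\tilde\omega)\}\,m_s(\omega,\tilde\omega)\,d\nu^{\otimes2}d\nu^{\otimes2}ds,
$$
where $m_s(\omega,\tilde\omega)=\mathbb E\{\alpha_\theta(\omega)\alpha_{\theta_s}(\tilde\omega)\}$. If $m_s$ is replaced by one, the right side equals $\int\hat\mu'Jy\,d\nu$.

We have $\mathbb E\alpha_\theta^2\le e^{8R^2}$ and $\mathbb E\alpha_\theta\ge e^{-2\mathbb Eb}\ge e^{-R^2}$. Thus $\mathbb E(\alpha_\theta-1)^2\le CR^2$ uniformly in $\omega$. Write
$$
m_s-1=\mathbb E[\{\alpha_\theta(\omega)-1\}\alpha_{\theta_s}(\tilde\omega)]+\mathbb E\{\alpha_{\theta_s}(\tilde\omega)-1\}.
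$$
By (S), this is a multiplier of norm at most $CR$. The replacement therefore changes the right side by at most
$$
CR\,\|A_{D\hat\mu}A_{Dy}^*\|_{3/2}\,\|A_{Dy}A_{Dy}^*\|_3
\le CR\,\|A_{D\hat\mu}\|_2\,\|A_{Dy}\|_6^3\le CR\tau^3 .
$$
Here we used $A_{Dy}^*A_{Dy}=2J$ and $\|\hat\mu\|_{L^2(\nu)}\le C\tau^{3/2}$. By (C.4),
$$
\mathbb E\hat\mu'(\mu-\bar\mu)\ge(1-CR)\tau^3.\tag{C.5}
$$

*Step 3: the product of the means.* Put $\sigma^2=\bar\mu'J\bar\mu$. Since $\mathbb Ey=\bar\mu$,
$$
\mathbb E\hat\mu'\bar\mu=\sigma^2+\int(\bar\mu'u)\chi(u)\,\nu(du),\qquad \chi(u)=\mathbb E\{k(y,u)-y'u\}.
$$
Decompose
$$
k(y,u)-y'u=(e^{-b(z)}z-y)'u+e^{-b(z)}(e^{z'u}-1-z'u).
$$
By (C.1), the first term is at most $2R\|\hat\mu\|$ in absolute value. The second is at most $C(z'u)^2$. With $Z=A_z^*A_z$, (C.2) and (C.4) give
$$
|\chi(u)|\le CR\tau^{3/2}+CR\|Zu\|.
$$
Moreover,
$$
\|Zu\|_{L^2(\nu)}=\|A_yZ\|_2\le\|A_y\|_6\|A_z\|_6^2\le C\tau^{3/2}.
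$$
The Cauchy–Schwarz inequality now yields
$$
\mathbb E\hat\mu'\bar\mu\ge\sigma^2-CR\tau^{3/2}\sigma\ge-CR^2\tau^3.\tag{C.6}
$$
Combining (C.4), (C.5), and (C.6) proves the theorem. ∎

### C.2 Proof of Proposition 2

Let $a=0$, and let $U$ be uniform on $\{\pm1,\pm2\}$ at $\theta=0$. Take $t(U)=(\delta\psi(U),\varepsilon U)$, where $\psi$ is odd and $\delta,\varepsilon>0$. The model is already standardized.

With $\mathbb E_0$ denoting the uniform average, put
$$
m(s)=\frac{\mathbb E_0\psi e^{sU}}{\mathbb E_0e^{sU}}=c_1s+c_3s^3+O(|s|^5),
$$
where $c_1=\mathbb E_0\psi U$ and $6c_3=\mathbb E_0\psi U^3-3c_1\mathbb E_0U^2$. The remainder is uniform over real $s$ and bounded sets of $\psi$.

The map $\psi\mapsto(c_1,c_3)$ is invertible on odd functions, because $U$ and $U^3$ are linearly independent. Choose $(c_1,c_3)=(-3\varepsilon^2,1)$. For small $\varepsilon$, $\psi$ is bounded and not proportional to $U$, so the family is minimal. Moreover,
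$$
m(\varepsilon s)=\varepsilon^3(s^3-3s)+O(\varepsilon^5|s|^5).
$$

Fix $\varepsilon$ and let $\delta\to0$. Then $\mu_1/\delta\to m(\varepsilon\theta_2)$ boundedly. The likelihood, relative to its value at zero, converges boundedly to a function of the form $1+\varepsilon U\theta_2+O(\varepsilon^2\theta_2^2)$. The polynomial $s^3-3s$ is orthogonal to $1$ and $s$ under the standard normal law, so
$$
\lim_{\delta\to0}\mathbb E(\mu_1|U)/\delta=O(\varepsilon^5).
$$
The mode converges to $(0,z_2)$ with $z_2=\varepsilon U+O(\varepsilon^3)$. Hence
$$
\lim_{\delta\to0}\hat\mu_1/\delta=m(\varepsilon z_2)=-3\varepsilon^4U+O(\varepsilon^6).
$$

Take $Q=\operatorname{diag}(\delta^{-2},\delta)$. The second coordinate contributes nothing to the limiting excess risks. Lemma 1 gives
$$
\lim_{\delta\to0}\mathcal X^E=O(\varepsilon^{10}),\qquad
\lim_{\delta\to0}\mathcal X^I\ge9\varepsilon^8-O(\varepsilon^9),
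$$
and $R\to2\varepsilon$. Choose first $\varepsilon$ and then $\delta$ small enough. ∎

## D. Proof of Theorem 3

For (i), standardize and apply (2). This gives $\mathcal B^I\le\lambda_{\max}(Q)d$ and $\mathcal B^E\ge\tfrac34\operatorname{tr}Q$.

For (ii), let $n=d-1$ and $\theta=(\theta_0,\vartheta)\in\mathbb R\times\mathbb R^n$. Define $b=\log(e^{\lambda_1}+e^{\lambda_2}+e^{\lambda_3})$, where
$$
\lambda_1=\frac{\|\vartheta\|^2}{8},\qquad
\lambda_2=0.024n-\frac{\sqrt n\,\theta_0}{8}+\frac{\|\vartheta\|^2}{10},\qquad
\lambda_3=0.026n .
$$
This is the cumulant function of a mixture. Given $\theta$, component $i$ is selected with probability $w_i=e^{\lambda_i-b}$. With an independent $\xi\sim\mathcal N(0,I_n)$, the statistic $t$ in the three components is
$$
\big(0,\ \vartheta/4+\xi/2\big),\qquad
\big(-\sqrt n/8,\ \vartheta/5+\xi/\sqrt5\big),\qquad (0,0).
$$
The family is minimal. The derivatives of $b$ and the conditional moments of $t$ grow polynomially in $\theta$, so Assumption C.1 of HT holds.

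The ratios $\lambda_i/n$ are fixed continuous functions of $(\theta_0/\sqrt n,\ \|\vartheta\|^2/n)$. We need their values at three points.

| Point | $(\theta_0/\sqrt n,\ \lVert\vartheta\rVert^2/n)$ | $\lambda_1/n$ | $\lambda_2/n$ | $\lambda_3/n$ |
|---|---|---|---|---|
| Predictive mean | $(0,\ 0)$ | $0$ | $0.024$ | $\mathbf{0.026}$ |
| Typical $\theta$ | $(0,\ 1)$ | $\mathbf{0.125}$ | $0.124$ | $0.026$ |
| Candidate mode | $(1/8,\ 125/576)$ | $0.0271\ldots$ | $\mathbf{0.0300\ldots}$ | $0.026$ |

Call a quantity *negligible* if it is $O(e^{-cn})$ for some $c>0$. On a fixed neighborhood of each of these points, all weights except the one corresponding to the bold entry are negligible.

*The risk of ESD.* By the first row, $\nabla b(0)$ is negligible. By the second row and Gaussian concentration, $1-w_1(\theta)$ is negligible outside an event of negligible probability. Since $\nabla b$ grows polynomially,
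$$
\mathbb E\|\nabla b(\theta)-\nabla b(0)-(0,\vartheta/4)\|^2
$$
is negligible. Apply (2) with the centered mean $\mu=\nabla b(\theta)-\nabla b(0)$. Uniformly in $\eta$,
$$
\mathcal B^E=1+\tfrac{13}{16}\eta n+o(1).\tag{D.1}
$$

*The location of the mode.* With probability tending to one, the first component is selected. Then $t=(0,\zeta)$ with $\zeta=\vartheta/4+\xi/2$, and $\|\zeta\|^2/n\to5/16$ in probability. The point
$$
z^\circ=(\sqrt n/8,\ 5\zeta/6)
$$
solves $z^\circ+\nabla\lambda_2(z^\circ)=t$. With probability tending to one, it lies well inside the neighborhood of the third row, so $z^\circ+\nabla b(z^\circ)-t$ is negligible. The negative log posterior is 1-strongly convex, and hence $\|\Delta^I-z^\circ\|$ is negligible as well.

On the same event, write
$$
b=\lambda_2+\log\big(1+e^{\lambda_1-\lambda_2}+e^{\lambda_3-\lambda_2}\big).
$$
Each third derivative of $b$ at the mode is bounded by a power of $n$ times $w_1+w_3$, and is therefore negligible. Since $0\prec W\preceq I$, the difference $\Delta^{I*}-\Delta^I$ is also negligible.

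*The risks of the implicit updates.* For either update, the squared errors of the two blocks, divided by $n$, converge in probability to
$$
\frac1{64}\qquad\text{and}\qquad\Big(\frac{19}{24}\Big)^2+\Big(\frac5{12}\Big)^2=\frac{461}{576}.
$$
Fatou's lemma, applied to each block, gives
$$
\mathcal B^j\ge\{1-o(1)\}\,n\Big(\frac1{64}+\frac{461}{576}\eta\Big),\qquad j\in\{I,I*\},
$$
uniformly in $\eta$.

Here $r=1+\eta n$, so (D.1) gives $\mathcal B^E\le\{1+o(1)\}r$, and the first claim follows. For $\eta=1$, the limit inferior of the ratio is at least $(470/576)/(468/576)=235/234$. ∎
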